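# Gain amplitude bounds for robust Brockett decentralized stabilization beyond H-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that a minimum-phase plant is stabilized by all sufficiently large diagonal gains if $CB$ is a Hurwitz H-matrix. This paper studies how much gain is needed without that condition. We bound the least amplitude of one diagonal gain that stabilizes all minimum-phase plants with a given $m\times m$ matrix $CB$ and drift of bounded size. Suppose that $CB$ has diagonal entries $\pm1$, and that $CB$ and its inverse have bounded 1-norms. Then a periodic gain of amplitude polynomial in $m$ always exists. On networks of bounded degree with link weights bounded away from zero, the amplitude can be independent of $m$ if and only if $(CB)^{-1}$ is concentrated within a bounded directed distance. This holds whenever all links are reciprocal. Finally, we give rings arbitrarily close to the H-matrices on which constant gains must be exponentially large. On the two-way rings a bounded periodic gain suffices. On the one-way rings of even length, the optimal time-varying amplitude is linear in $m$ up to a logarithmic factor.

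## I. Introduction

Brockett [1] asked for which constant matrices $A,B_i,C_i$ there are time-dependent gains $K_i(t)$ that make
$$\dot x=Ax+\sum_i B_iK_i(t)C_ix$$
asymptotically stable. For scalar control stations, Sun [2] gave a sufficient condition: the plant is minimum phase and $CB$ is a Hurwitz H-matrix. The gain threshold in [2] depends on the size of the drift and on a margin of diagonal dominance, but not on the number of stations. Constant gains can meet it.

This paper shows how far such a threshold extends beyond H-matrices, and how much gain is saved by varying in time.

### A. Background and relevant literature

Fixed modes characterize stabilizability by linear time-invariant decentralized controllers [3]. Stations can also signal to each other through the plant [4], and time-varying feedback can remove some fixed modes [5], [6]. Periodic solutions to cases of Brockett's problem appear in [7], [8].

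For constant diagonal gains, the classical tool is the Fisher–Fuller theorem [9]: *if all leading principal minors of a real matrix $G$ are nonzero, then $GK$ is Hurwitz for some real diagonal $K$.* Its proof gives each station a separate time scale. Thresholds independent of the number of stations were obtained for H-matrices in [10] and [2]. For general $CB$, we know of no earlier estimate of how the required time-varying gain grows with the number of stations.

### B. Results of this paper

We fix $CB$ and ask for one gain that stabilizes all minimum-phase plants with drift of bounded size. With the diagonal of $CB$ normalized, and with $CB$ and $(CB)^{-1}$ bounded, we prove three results.

1. The H-matrix condition can be removed at a cost polynomial in the number of stations (Theorem 1).
2. The cost is bounded below, for all time-varying gains, by a multiple of a *signalling radius* of $CB$. On networks of bounded degree without arbitrarily weak links, the cost is bounded exactly when this radius is (Theorem 2 and Corollary 1).
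3. Arbitrarily close to the H-matrices, the cost can be exponential for constant gains and bounded for periodic ones. It can also grow linearly, up to a logarithmic factor, for the best time-varying gain (Theorem 3).

Section II states the problem and Section III develops the tools. Section IV proves the results, Section V compares them with other solutions, and Section VI concludes.

## II. Problem formulation

Consider $\dot x=Ax+Bu$, $y=Cx$ with $m\ge2$ scalar stations, under the feedback $u=K(t)y$ with $K(t)=\operatorname{diag}(k_i(t))$ real. Let $G=CB$ be nonsingular. As in [2], a change of coordinates gives
$$\dot\xi=A_{11}\xi+A_{12}y,\qquad \dot y=A_{21}\xi+A_{22}y+Gu. \tag{1}$$
The plant is minimum phase if $A_{11}$ is Hurwitz or $\xi$ is absent. Throughout, $\|\cdot\|$ is the 1-norm or its induced matrix norm. The *size of the drift* is
$$a=\|A_{22}\|+\int_0^\infty\|A_{21}e^{A_{11}t}A_{12}\|\,dt .$$

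**Definition 1.** A bounded measurable diagonal gain is *robust* for $G$ if it makes every minimum-phase plant (1) with $a\le1$, of any order, uniformly exponentially stable. The stability constants may depend on the plant. The *amplitude* of the gain is $\sup_t\|K(t)\|$. We write
$$\Gamma_{\rm tv}(G)\le\Gamma_{\rm p}(G)\le\Gamma_{\rm c}(G)$$
for the infimum of the amplitude over all robust gains, over periodic piecewise constant robust gains, and over constant robust gains, respectively.

**Assumption 1.** $G=\{g_{ij}\}$ is nonsingular and $|g_{jj}|=1$ for all $j$. Moreover $\|G\|\le\rho$ and $\|G^{-1}\|\le\kappa$, where $\rho\ge2$ and $\kappa\ge1$.

**Remark 1.** If $K$ is robust, then by rescaling time $\bar aK(\bar at)$ stabilizes all minimum-phase plants with $a\le\bar a$. Any nonzero diagonal of $G$ can be normalized by rescaling the inputs. Some condition on the diagonal is needed: if it vanishes, Liouville's formula shows that no diagonal gain stabilizes $\dot y=y+Gu$.

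After rescaling inputs and outputs, a Hurwitz H-matrix has the form $G=-I+E$ with $\|E\|<1$. The argument of [2] then gives
$$\Gamma_{\rm c}(G)\le 1/(1-\|E\|). \tag{2}$$

**Problem 1.** Bound $\Gamma_{\rm tv}$, $\Gamma_{\rm p}$ and $\Gamma_{\rm c}$ without diagonal dominance, and decide when a bound independent of $m$, such as (2), is possible.

## III. Preliminaries and supporting results

### A. Notations

We write $e_j$ for the unit vectors, $b_j=Ge_j$ and $c_j=e_j^T$, so that $c_ib_j=g_{ij}$. The transition matrix of $\dot y=GK(t)y$ is $\Phi(t,s)$. The letter $c$ without a subscript is an absolute positive constant whose value may change. Logarithms are natural.

### B. The network and its signalling radius

For $i\ne j$, there is a *link* $j\to i$ of weight $|g_{ij}|$ if $g_{ij}\neq0$. Let $d(k,i)\in\{0,1,\dots,\infty\}$ be the length of a shortest directed path from $k$ to $i$. Let $\nu(r)$ be the largest number of stations in a ball of radius $r$ when directions are ignored.

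**Definition 2.** The *signalling radius* $\ell(G)$ is the least integer $r\geq0$ such that
$$\sum_{i:\ d(k,i)>r}|(G^{-1})_{ik}|\le\frac1{3\|G\|}\qquad\text{for every }k .$$

Since $G^{-1}$ is a polynomial in $G$, we have $(G^{-1})_{ik}=0$ when $d(k,i)=\infty$. Hence $\ell(G)\le m-1$. To cancel an error $e_k$ in $\dot y=Gu$, the stations must apply the total input $-G^{-1}e_k$. The radius measures how far information about the error has to travel.

### C. Sufficient and necessary conditions for robustness

The first lemma is a small-gain version of the integro-differential estimate in [2].

**Lemma 1.** If $\|\Phi(t,s)\|\le Ne^{-(t-s)/\tau}$ for all $t\ge s\ge0$, then $\gamma K(\gamma t)$ is robust for every $\gamma>N\tau$.

*Proof.* Fix a minimum-phase plant with $a\le1$, and put
$$a_\theta=\|A_{22}\|+\int_0^\infty e^{\theta t}\|A_{21}e^{A_{11}t}A_{12}\|\,dt.$$
For small $\theta>0$, the matrix $A_{11}+\theta I$ is Hurwitz and $Na_\theta<\gamma/\tau-\theta$. Solve (1) for $\xi$, substitute, and apply variation of constants to $y$. The function $Y(t)=\max_{t_0\le s\le t}e^{\theta(s-t_0)}\|y(s)\|$ satisfies
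$$Y(t)\le N'\big(\|\xi(t_0)\|+\|y(t_0)\|\big)+\frac{Na_\theta}{\gamma/\tau-\theta}\,Y(t),$$
with $N'$ independent of $t$ and $t_0$. Thus $y$, and then $\xi$, decays uniformly exponentially. ∎

The next lemma shows that robustness bounds the time-averaged response of the loop.

**Lemma 2.** Let $K$ be robust and fix a station $k$. Along some sequence $T\to\infty$, the functions
$$y_T(r)=\frac1T\int_0^T\Phi(t+r,t)e_k\,dt$$
converge locally uniformly to an exponentially decaying Lipschitz function $\bar y$. Its Laplace transform satisfies $\|\hat y(s)\|\le2$ for $\operatorname{Re}s\ge0$.

*Proof.* The plant $\dot y=Gu$ is stabilized, so $\|\Phi(t,s)\|\le Ne^{-(t-s)/\tau}$ for some $N,\tau$. The $y_T$ are therefore uniformly Lipschitz and bounded by $Ne^{-r/\tau}$. The Arzelà–Ascoli theorem gives $\bar y$.

Fix $\omega\in\mathbb R$ and $v\in\mathbb C^m$ with all $|v_i|\le1$. For $\epsilon>0$ and $\xi\in\mathbb C\cong\mathbb R^2$, consider
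$$\dot\xi=(\mathrm i\omega-\epsilon)\xi+\epsilon v^Ty,\qquad \dot y=e_k\operatorname{Re}\xi+Gu .$$
This plant is minimum phase, and $a\le\int_0^\infty\epsilon e^{-\epsilon t}dt=1$. Define the real-linear maps $\Omega\xi=\mathrm i\omega\xi$, $Vy=v^Ty$ and $R\xi=e_k\operatorname{Re}\xi$. The moving subspace $y=L(t)\xi$ is invariant in closed loop if
$$\dot L=GKL-L\Omega+R+\epsilon(L-LVL),\qquad L(0)=0 .$$
Equivalently,
$$L(t)=L_0(t)+\epsilon\int_0^t\Phi(t,s)(L-LVL)(s)\,e^{-\Omega(t-s)}ds,$$
where $L_0(t)=\int_0^t\Phi(t,s)Re^{-\Omega(t-s)}ds$ is bounded. As long as $\|L-L_0\|\le1$, the last term is $O(\epsilon)$ uniformly in $t$. So for small $\epsilon$ the solution is global, and $\sup_t\|L-L_0\|=O(\epsilon)$.

On the subspace, $\dot\xi=(\Omega-\epsilon I+\epsilon VL)\xi$, and all solutions tend to zero. Liouville's formula gives $\int_0^T(\operatorname{tr}VL-2)\,dt\to-\infty$. Dividing by $T$ and then letting $\epsilon\to0$, we obtain
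$$\limsup_{T\to\infty}\frac1T\int_0^T\operatorname{tr}VL_0\,dt\le2 .$$
Since $R$ has rank one,
$$\operatorname{tr}VL_0(t)=\operatorname{Re}\int_0^te^{-\mathrm i\omega(t-s)}v^T\Phi(t,s)e_k\,ds.$$
The mean of this function over $[0,T]$ is $\operatorname{Re}\int_0^\infty e^{-\mathrm i\omega r}v^Ty_T(r)\,dr+O(1/T)$. Hence $\operatorname{Re}v^T\hat y(\mathrm i\omega)\le2$. Maximizing over $v$ gives $\|\hat y(\mathrm i\omega)\|\le2$. The maximum principle for the bounded analytic functions $v^T\hat y$ extends this to the half-plane. ∎

### D. Relaying a measurement through the plant

In this subsection Assumption 1 holds. Changing the sign of a column of $G$ only changes the sign of one gain, so we take $g_{jj}=1$.

A *schedule on* a set $\pi$ of stations is a piecewise constant diagonal gain on an interval $[0,T]$, of amplitude at most 1, with $k_j=0$ for $j\notin\pi$. Put $\Psi(t)=\Phi(t,0)$. The schedule *realizes* $\Psi(T)$ at the *cost*
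$$\max\Big\{T,\ \max_t\|\Psi(t)\|,\ \max_t\|\Psi(t)^{-1}\|\Big\}.$$
For example, for $\lambda>0$, station $j$ alone realizes
$$D_j(\lambda)=\exp\big((\log\lambda)\,b_jc_j\big)=I+(\lambda-1)b_jc_j$$
at cost at most $\rho\max\{\lambda,1/\lambda\}$.

Two sets $\pi,\pi'$ are *independent* if $g_{ij}=g_{ji}=0$ for all $i\in\pi$ and $j\in\pi'$. Independent sets are disjoint.

**Lemma 3.** Let $H_1,\dots,H_r$ be realized at cost at most $Q$.

(a) If the partial products $H_n\cdots H_1$ and their inverses have norm at most $N$, then $H_r\cdots H_1$ is realized at cost at most $\max\{r,N\}Q$.

(b) If the schedules are on pairwise independent sets, then $I+\sum_n(H_n-I)$ is realized at cost at most $Q$.

*Proof.* For (a), concatenate the schedules.

For (b), pad the schedules with zero gain to a common length and run them together. We can write $\Psi_n^{\pm1}=I+GZ_n^\pm$ with $Z_n^\pm$ supported on $\pi_n\times\pi_n$. Independence makes all cross terms vanish, so $\Psi^{\pm1}=I+\sum_nGZ_n^\pm$. Each column of $\Psi^{\pm1}$ is then a column of some $\Psi_n^{\pm1}$, which bounds the 1-norm. ∎

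Define
$$X_{ik}(\sigma)=I+\sigma b_ic_k,\qquad \sigma_0=\frac1{4\rho^2}.$$
In this operation, station $i$ acts on the measurement of station $k$. The next lemma realizes it exactly with diagonal gains, whatever other links are present.

**Lemma 4.** Suppose a directed path from $k$ to $i$ has length at most $r$ and all its weights are at least $\varepsilon\in(0,1]$. For $|\sigma|\le\sigma_0$, the matrix $X_{ik}(\sigma)$ is realized on the stations of the path at cost at most $\varepsilon^{-c}(r+2)^{c\log\rho}$.

*Proof.* We may assume that the path is simple. If $i=k$, use $D_k(1+\sigma)$.

*Step 1: coordinates at a station.* For stations $i,k\ne j$, put
$$\tilde b=b_i-g_{ji}b_j,\quad \tilde c=c_k-g_{kj}c_j,\quad U(t)=I+t\tilde bc_j,\quad W(t)=I+tb_j\tilde c .$$
In the decomposition $\mathbb R^m=\ker c_j\oplus\mathbb Rb_j$,
$$U(t)=\begin{bmatrix}I&t\tilde b\\0&1\end{bmatrix},\quad W(t)=\begin{bmatrix}I&0\\t\tilde c&1\end{bmatrix},\quad D_j(\lambda)=\begin{bmatrix}I&0\\0&\lambda\end{bmatrix}.$$
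Thus $U$ and $W$ are one-parameter groups, and
$$X_{ij}(t)=D_j(1+tg_{ji})U(t),\qquad X_{jk}(t)=W(t)D_j(1+tg_{kj}), \tag{3}$$
$$U(\lambda t)=D_j(\lambda)^{-1}U(t)D_j(\lambda),\qquad W(\lambda t)=D_j(\lambda)W(t)D_j(\lambda)^{-1}. \tag{4}$$

*Step 2: one link $k\to j$.* Let $|g_{jk}|\ge\varepsilon$ and $p=g_{jk}g_{kj}$. Set
$$t_1=\rho^{-2},\qquad \mu=2+t_1p\in[1,3],\qquad t_2=-\frac{t_1}{\mu+t_1}\in[-\tfrac14,0),$$
and $H=D_k(1+t_2)D_j(2)D_k(1+t_1)$. Multiplying out gives
$$Hb_j=\mu b_j+g_{kj}\big(t_1+t_2(\mu+t_1)\big)b_k=\mu b_j .$$
The row $c_jH$ is a combination of $c_j$ and $c_k$. Its $c_k$-coefficient is
$$g_{jk}\big(t_2+t_1(2+t_2p+t_2)\big)=g_{jk}(t_1-t_2).$$
Since $c_jHb_j=\mu$, it follows that $c_jH=\mu(c_j+\zeta\tilde c)$, where
$$\zeta=\frac{g_{jk}(t_1-t_2)}{\mu},\qquad \frac{\varepsilon}{3\rho^2}\le|\zeta|\le1 .$$
Therefore
$$H^{-1}D_j(2)H=I+b_j(c_j+\zeta\tilde c)=W(\zeta)D_j(2).$$
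So $W(\zeta)$ and its inverse $W(-\zeta)$ are products of eight matrices $D_j$ or $D_k$. By (4), each $W(t)$ with $\frac12\le|t|\le2$ is a product of ten.

By (3), $X_{jk}(\sigma)=W(1+\sigma)W(-1)D_j(1+\sigma g_{kj})$. This is a product of 21 such matrices, with parameters satisfying $\lambda^{\pm1}\le6\rho^2/\varepsilon$. By Lemma 3(a), its cost is at most $(\rho/\varepsilon)^c$.

*Step 3: joining two paths at $j$.* Suppose that $X_{ij}(t)$ and $X_{jk}(t)$ have cost at most $Q$ for all $|t|\le\sigma_0$. Let $Z=I+\sigma\tilde b\tilde c$ on $\ker c_j$, and let
$$\delta=1+\sigma\tilde c\tilde b=1+\sigma(g_{ki}-g_{kj}g_{ji})\in[\tfrac58,\tfrac{11}8].$$
Using $Z\tilde b=\delta\tilde b$ and $\tilde cZ=\delta\tilde c$, block multiplication gives
$$U(\sigma)W(1)=\begin{bmatrix}Z&\sigma\tilde b\\ \tilde c&1\end{bmatrix}=W\Big(\frac1\delta\Big)\begin{bmatrix}Z&0\\0&1/\delta\end{bmatrix}U\Big(\frac\sigma\delta\Big),$$
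$$X_{ik}(\sigma)=\begin{bmatrix}Z&\sigma g_{kj}\tilde b\\ \sigma g_{ji}\tilde c&1+\sigma g_{ji}g_{kj}\end{bmatrix}=W\Big(\frac{\sigma g_{ji}}\delta\Big)\begin{bmatrix}Z&0\\0&(1+\sigma g_{ki})/\delta\end{bmatrix}U\Big(\frac{\sigma g_{kj}}\delta\Big).$$
Eliminating $Z$, we obtain
$$X_{ik}(\sigma)=W\Big(\frac{\sigma g_{ji}-1}\delta\Big)\,U(\sigma)\,W(1)\,U\Big(-\frac\sigma\delta\Big)\,D_j(1+\sigma g_{ki})\,U\Big(\frac{\sigma g_{kj}}\delta\Big). \tag{5}$$

All arguments of $U$ and $W$ in (5) have modulus at most 2. Apply (4) with $\lambda=8\rho^2$, and then (3). Each of these five factors becomes one matrix $X_{ij}(t)$ or $X_{jk}(t)$ with $|t|\le\sigma_0$, placed between two matrices $D_j$ of cost at most $10\rho^3$.

These $X$-factors and their inverses have norm at most 2, regardless of $Q$. There are 16 factors in all. By Lemma 3(a), the cost of $X_{ik}(\sigma)$ is at most $(10\rho^3)^{17}Q\le\rho^cQ$.

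Finally, bisect the path repeatedly. Step 2 handles single links, and each of the at most $\lceil\log_2r\rceil$ levels multiplies the cost by at most $\rho^c$. ∎

**Lemma 5.** Let $M$ satisfy $\|M\|\le2\kappa$ and $\|GM-I\|\le\frac13$. Suppose that for each nonzero entry $M_{ik}$, all $X_{ik}(\sigma)$ with $|\sigma|\le\sigma_0$ are realized on a set $\pi_{ik}$ at cost at most $Q$. Suppose also that these entries are colored with $\chi$ colors, so that entries of the same color have independent sets. Then
$$\Gamma_{\rm p}(G)\le768\,\rho^2\kappa^2\chi^5Q^3 .$$

*Proof.* Split $M=M_1+\dots+M_\chi$ by color. Put $\Theta=2\rho\kappa\chi$ and $\eta=1/(6\Theta^2)$. Then $\eta|M_{ik}|\le\sigma_0$, so Lemma 3(b) realizes each $I-\eta GM_n$ at cost at most $Q$.

We have $\sum_n\eta\|GM_n\|\le\eta\Theta\le1/24$. Hence all partial products of these matrices, and their inverses, have norm at most 2. The full product $P$ is therefore realized at cost at most $Q'=2\chi Q$. Expanding it gives
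$$\|P\|\le\|I-\eta GM\|+(\eta\Theta)^2\le1-\eta+\frac\eta3+\frac\eta6=1-\frac\eta2 .$$

Repeat this schedule periodically. Then $\Phi(t,s)=\Psi(t')P^n\Psi(s')^{-1}$, where $t',s'$ lie in the first period and $n\ge(t-s)/Q'-1$. Consequently
$$\|\Phi(t,s)\|\le2Q'^2e^{-\eta(t-s)/(2Q')}.$$
Lemma 1 gives $\Gamma_{\rm p}(G)\le4Q'^3/\eta$, which is the stated bound. ∎

## IV. Main results

The first theorem places no condition on the network or on the weights of its links.

**Theorem 1.** Under Assumption 1,
$$\Gamma_{\rm p}(G)\le\kappa^c\,m^{c\log\rho}.$$

*Proof.* Put $\varepsilon=1/(4m\kappa)$. Obtain $G_\varepsilon$ from $G$ by setting the entries of modulus below $\varepsilon$ to zero. Then $\|G-G_\varepsilon\|\le1/(4\kappa)$. So $M=G_\varepsilon^{-1}$ exists, $\|M\|\le4\kappa/3$, and $\|GM-I\|\le\frac13$.

The matrix $M$ is a polynomial in $G_\varepsilon$. Hence, if $M_{ik}\ne0$, there is a path from $k$ to $i$ of length below $m$ with all weights at least $\varepsilon$. Apply Lemma 4 to these paths and the original matrix $G$. Then apply Lemma 5 with a different color for each entry, so that $\chi\le m^2$. ∎

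The second theorem replaces the number of stations by local quantities and adds a lower bound.

**Theorem 2.** Let Assumption 1 hold. Let $\ell=\ell(G)$, and let $\varepsilon$ be the least modulus of a nonzero entry of $G$. Then
$$\frac{\ell}{33\,\kappa\rho^2\log(10\kappa\rho)}\le\Gamma_{\rm tv}(G)\le\Gamma_{\rm p}(G)\le\Big(\frac{\kappa\,\nu(2\ell+1)}{\varepsilon}\Big)^{c}(\ell+2)^{c\log\rho}.$$

*Proof.* *Upper bound.* Let $M$ keep the entries $(G^{-1})_{ik}$ with $d(k,i)\le\ell$ and be zero elsewhere. Then $\|M\|\le\kappa$, and Definition 2 gives $\|GM-I\|\le\frac13$. Let $\pi_{ik}$ be a shortest path from $k$ to $i$.

If $\pi_{ik}$ and $\pi_{i'k'}$ are not independent, then $i'$ and $k'$ are both within undirected distance $2\ell+1$ of $k$. Greedy coloring therefore uses at most $\nu(2\ell+1)^2$ colors. Lemmas 4 and 5 give the bound.

*Lower bound.* Assume $\ell\ge1$, and let $K$ be robust with amplitude $\gamma$. Solutions of $\dot y=y+GKy$ satisfy $\|y(t)\|\ge e^{(1-\gamma\rho)t}\|y(0)\|$, so $\gamma\rho\ge1$.

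By the minimality of $\ell$, there are a station $k$ and a vector $v\in\{0,\pm1\}^m$, supported on $\{i:d(k,i)\ge\ell\}$, such that $v^TG^{-1}e_k>1/(3\rho)$. Take $\bar y$ from Lemma 2 and define
$$f(s)=v^TG^{-1}\big(e_k-s\hat y(s)\big),\qquad F(s)=\frac{f(s)}{1+2s}.$$
For $\operatorname{Re}s\ge0$, Lemma 2 gives
$$|f(s)-f(0)|\le2\kappa|s|,\qquad |F(s)|\le\kappa\frac{1+2|s|}{|1+2s|}\le\sqrt2\,\kappa . \tag{6}$$

We next show that $F$ is small far to the right. The $n$th term of the Peano–Baker series for $\Phi(t+r,t)e_k$ is supported on $\{i:d(k,i)\le n\}$, because $K$ is diagonal. Therefore
$$\Big|\frac{d}{dr}\,v^TG^{-1}\Phi(t+r,t)e_k\Big|=\big|v^TK(t+r)\Phi(t+r,t)e_k\big|\le\gamma\sum_{n\ge\ell}\frac{(\gamma\rho r)^n}{n!}.$$
In integrated form, this bound passes to averages and their limits. So it holds almost everywhere for the derivative of $\phi(r)=v^TG^{-1}\bar y(r)$.

Integration by parts gives $f(s)=-\int_0^\infty e^{-sr}\phi'(r)\,dr$. On the line $\operatorname{Re}s=s_1:=e\gamma\rho$, it follows that
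$$|F(s)|\le|f(s)|\le\frac{\gamma}{s_1}\sum_{n\ge\ell}e^{-n}\le\kappa e^{-\ell}. \tag{7}$$
By (6), (7) and Hadamard's three-lines theorem,
$$|F(s)|\le\sqrt2\,\kappa\,e^{-\ell s/s_1}\qquad(0\le s\le s_1).$$

Take $s_0=1/(12\kappa\rho)$, which is less than $s_1$. By (6), $|f(s_0)|\ge1/(6\rho)$, so $|F(s_0)|\ge1/(7\rho)$. Hence
$$\frac{\ell}{12e\,\kappa\rho^2\gamma}=\frac{\ell s_0}{s_1}\le\log(7\sqrt2\,\kappa\rho)\le\log(10\kappa\rho).$$
Since $12e<33$, the lower bound follows. ∎

**Corollary 1.** Consider a family of matrices, of any sizes, that satisfy Assumption 1 with common $\rho$ and $\kappa$. Suppose that their networks have uniformly bounded in- and out-degrees, and that their link weights have a common positive lower bound. Then
$$\sup_G\Gamma_{\rm tv}(G)<\infty\iff\sup_G\Gamma_{\rm p}(G)<\infty\iff\sup_G\ell(G)<\infty .$$
These conditions hold if, for some fixed $q$, every link lies on a directed cycle of length at most $q$. In particular, they hold if all links are reciprocal.

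*Proof.* Bounded degree bounds $\nu(r)$ in terms of $r$, so Theorem 2 gives the equivalences.

For the last claims we use the weighting argument of Combes and Thomas [11]. Fix $k$ and put $\psi_i=\min\{d(k,i),m\}$. The cycle condition gives $|\psi_i-\psi_j|\le q$ on every link. Define $\theta>0$ by $e^{\theta q}=1+1/(2\kappa\rho)$, and let $\Lambda=\operatorname{diag}(e^{\theta\psi_i})$.

Then $\|\Lambda G\Lambda^{-1}-G\|\le1/(2\kappa)$, so $\|\Lambda G^{-1}e_k\|\le2\kappa$. The sum in Definition 2 is thus at most $2\kappa e^{-\theta r}$. Hence $\ell(G)\le\lceil\theta^{-1}\log(6\kappa\rho)\rceil$. ∎

We now examine the boundary of the H-matrices. Let $S$ be the cyclic shift $Se_j=e_{j+1}$, with indices modulo $m\ge3$, and let
$$G_m=-I+\beta S-\alpha S^{-1},\qquad \alpha,\beta\ge0 .$$
This is a Hurwitz H-matrix exactly when $\alpha+\beta<1$. The next theorem allows $(\alpha,\beta)$ arbitrarily close to the boundary point $(0,1)$.

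**Theorem 3.** Fix $\alpha\ge0$, $\beta>1+\alpha$, and $w>1$ with $w+\alpha w^2<\beta$. There are constants $C_1,C_2>0$, independent of $m$, such that the following hold.

(a) Robust constant gains exist, but $\Gamma_{\rm c}(G_m)\ge C_1w^{m/2}$.

(b) If $\alpha>0$, then $\Gamma_{\rm p}(G_m)\le C_2$.

(c) If $\alpha=0$, then $\Gamma_{\rm tv}(G_m)\ge C_1m$. If also $m$ is even, then $\Gamma_{\rm p}(G_m)\le C_2\,m\log m$.

*Proof.* The series
$$h(z)=\frac{z}{\beta-z-\alpha z^2}=\sum_{r\ge1}h_rz^r$$
has nonnegative coefficients and converges at $z=w$. Moreover $G_m^{-1}=h(S^{-1})$. So Assumption 1 holds with $\rho=1+\alpha+\beta$ and $\kappa=\max\{1,h(1)\}$.

*(a)* The leading principal minors of $-G_m$ of order below $m$ satisfy $\Delta_n=\Delta_{n-1}+\alpha\beta\Delta_{n-2}$, with $\Delta_0=\Delta_1=1$. They are positive, and $\det G_m\ne0$. The Fisher–Fuller theorem and Lemma 1 give a robust constant gain.

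Let $K$ be any such gain. If $|k_j|\le1/\rho$, then $A_{22}=-k_jb_jc_j$ has norm at most 1 and makes $A_{22}+G_mK$ singular. Hence $\|K^{-1}\|\le\rho$.

Put $Y=-K^{-1}G_m^{-1}$ and expand $Y^n$ using the series $h$. A term has zero trace unless its total shift is a positive multiple of $m$. Therefore
$$|\operatorname{tr}Y^n|\le m\big(\rho h(w)\big)^nw^{-m}\qquad(n\geq1).$$
Since $G_mK$ is Hurwitz, the eigenvalues $\mu_j$ of $Y$ have positive real parts. They also satisfy $|\mu_j|\ge1/(\rho\|K\|)$. Thus
$$\frac{m}{\rho^2\|K\|^2}\le\sum_j|\mu_j|^2=2\sum_j(\operatorname{Re}\mu_j)^2-\operatorname{tr}Y^2\le2(\operatorname{tr}Y)^2+|\operatorname{tr}Y^2|.$$
The right side is at most $m\rho^2h(w)^2w^{-m}(1+2mw^{-m})$. As $mw^{-m}$ is bounded, (a) follows.

*(b)* All links are reciprocal, so Corollary 1 applies.

*(c)* We have $(G_m^{-1})_{k-1,k}\ge1/\beta>1/(3\|G_m\|)$ and $d(k,k-1)=m-1$. So $\ell(G_m)=m-1$, and Theorem 2 gives the lower bound.

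For the upper bound, we send many measurements around the ring at once. By Theorem 1 we may assume that $m$ is large. Implied constants below depend only on $\beta$.

Change signs so that $b_j=e_j-\beta e_{j+1}$. For $n$ modulo $m/2$, define
$$r_n=y_{2n-1},\qquad z_n=\beta y_{2n-1}+y_{2n}.$$
The $r_n$ will serve as registers. We use the norm $\sum_n(|r_n|+|z_n|)$, which is equivalent to $\|y\|$ uniformly in $m$. With $\delta=m^{-2}$, consider four operations.

| Operation | Matrix | Effect |
|---|---|---|
| erase$_n$ | $D_{2n-1}(\delta)$ | multiplies $r_n$ by $\delta$ |
| load$_n$ | $X_{2n+1,2n}(1)$ | adds $z_n-\beta r_n$ to $r_{n+1}$ |
| copy$_n$ | $X_{2n+1,2n-1}(1)$ | adds $r_n$ to $r_{n+1}$ |
| act$_n$ | $X_{2n,2n-1}(\beta^{-2})$ | adds $(\beta^{-2},-1,-\beta^{-1})\,r_n$ to $(z_n,z_{n+1},r_{n+1})$ |

In the last three rows $c_kb_i=0$, so $X_{ik}$ is a one-parameter group. Lemmas 4 and 3(a) therefore realize these operations at cost $O(1)$ on $\{2n-1,2n,2n+1\}$. These sets are independent for distinct nonadjacent indices $n$, so such operations can run together by Lemma 3(b). Any set of registers can be erased together in time $2\log m$, and the forward transition matrices during an erasure have norm at most 1.

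Partition the indices into three sets $J$, none containing two cyclically adjacent indices. For each $J$ in turn, perform the following round, working on all $n\in J$ simultaneously.

1. Erase all registers, then apply load$_n$.
2. For $t=1,\dots,m/2-2$, apply copy$_{n+t}$ and then erase$_{n+t}$. Call this pair a *move*.
3. Apply act$_{n-1}$.

End the period by erasing all registers. Its length is $T=O(m\log m)$.

First compute the product of these matrices with $\delta$ replaced by $0$. Step 1 writes $z_n$ into $r_{n+1}$, and step 2 carries it to $r_{n-1}$. Step 3 adds $\beta^{-2}z_n$ to $z_{n-1}$ and sets $z_n$ to zero. Over the three rounds, each $z$-basis vector is shifted and multiplied by $\beta^{-2}$ at least once. Each $r$-basis vector is sent to zero. So this product has norm at most $\beta^{-2}$.

Now restore $\delta=m^{-2}$. Each move has norm at most $1+\delta$. A period contains $O(m)$ moves and ten other operations, each of norm $O(1)$. Hence $\Phi(t,s)=O(1)$ for $s\le t$ within a period.

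Each operation differs from its $\delta=0$ version by at most $\delta$. By telescoping, the period map has norm at most $\beta^{-2}+O(m\delta)$, which is at most $\beta^{-1}$ for large $m$. Therefore $\|\Phi(t,s)\|=O(\beta^{-(t-s)/T})$ for all $t\ge s$. Lemma 1 gives $\Gamma_{\rm p}(G_m)=O(T)$. ∎

**Remark 2.**

- For $G=-I+E$ with $\|E\|<1$, the Neumann series bounds the sum in Definition 2 by $\|E\|^{r+1}/(1-\|E\|)$. Diagonal dominance is thus one way to obtain a bounded radius.
- If $\nu(r)$ has a fixed polynomial bound, as on lattices, and $\rho,\kappa,\varepsilon$ are fixed, then Theorem 2 shows that $1+\Gamma_{\rm tv}$ and $1+\ell$ are polynomially equivalent.
- By Theorem 3(c), the linear dependence on $\ell$ in the lower bound of Theorem 2 is optimal up to a logarithmic factor.

## V. Discussions and comparisons with other solutions

### A. The H-matrix solution and constant gains

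For the existence of a robust gain of amplitude independent of $m$, Corollary 1 replaces the H-matrix condition of [2], [10] by a necessary and sufficient one, within its class of networks. Theorem 3(c) shows that the conclusion can already fail when the off-diagonal column sums exceed the diagonal by an arbitrarily small fixed amount, even though $G$ stays well conditioned.

The extension requires time variation. If some frozen value $K(t_0)$ is itself robust, as happens when a matrix measure is bounded pointwise in time, then the amplitude is at least $\Gamma_{\rm c}$. On the two-way rings, every such design is exponentially worse than a periodic one.

The theorem of [2] retains one advantage: all gains above its threshold work, with no coordination. Our schedules need knowledge of $G$ and a common clock. Also, our lower bounds concern one gain for the whole family in Definition 1. They make no claim about a gain tuned to one known plant.

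### B. Related methods in the literature

The works [4]–[8] concern the existence of controllers, and the idea of signalling through the plant is already present in [4]. Liu [12] constructs plants for which unstructured static output feedback needs extremely large gains. Theorem 3 instead compares constant and time-varying diagonal gains on plants where the bounded centralized gain $-2G^{-1}$ stabilizes the whole family.

The four-call recursion in Lemma 4 follows the commutator construction of Ben-Or and Cleve [13]. Identity (5) adapts it to arbitrary cross-couplings. The support estimate behind (7) is an elementary analogue of the Lieb–Robinson bound [14]. Time averaging was used to establish limits of time-varying control by Shamma and Dahleh [15].

## VI. Conclusion

For minimum-phase plants whose matrix $CB$ has a normalized diagonal, bounded norm and bounded inverse, periodic diagonal feedback removes the H-matrix condition at polynomial cost in amplitude. On networks of bounded degree without arbitrarily weak links, the signalling radius decides whether that cost stays bounded. Constant gains can be exponentially worse arbitrarily close to the H-matrices.

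The exponent $c$ in our upper bounds is large and has not been optimized. The exact worst-case growth in $m$ remains open, as does the need for the factor $\log\rho$ in the exponent of Theorem 1.
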